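# The Cost of Learning the Transformation in the Box–Cox Density Ratio Model: A Sharp Comparison with Cutoff Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Receiver operating characteristic (ROC) analysis under the Box–Cox density ratio model selects both a power transformation and a cutoff from the data. We ask which of the two searches can produce more spurious evidence. We prove a sharp lower bound for the correlation between a random variable and an increasing convex transform of it, in terms of their two skewness coefficients. The bound shows that the Gaussian score process indexed by powers is dominated by the one indexed by cutoffs, for every biomarker distribution. We then obtain the exact worst-case limiting null distribution of the one-sided empirical likelihood ratio maximized over all real powers. It is the Darling–Erdős law of the maximally selected chi-square statistic, whatever the known accuracy of the reference standard. For common baselines, we also show that the unrestricted estimators of the ROC curve, its area and Youden's index are superefficient under the null and miss every effect of order $n^{-1/2}$. A skewness penalty removes this defect and admits sharp, distribution-free critical values.

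## 1 Introduction

Let $F_0$ and $F_1$ be the distribution functions of a positive continuous biomarker $T$ among healthy and diseased individuals. Its diagnostic accuracy is described by $\mathrm{ROC}(s)=1-F_1\{F_0^{-1}(1-s)\}$, by the area under this curve (AUC), and by Youden's index $J=\sup_t\{F_0(t)-F_1(t)\}$. When disease status is assigned by an imperfect reference standard $R$, the groups $R=0$ and $R=1$ have distributions

$$F_0^*=\pi_0F_0+(1-\pi_0)F_1,\qquad F_1^*=(1-\pi_1)F_0+\pi_1F_1 .$$

For known $\pi_0$ and $\pi_1$, Chang, Liu, Tian and Li (2026) introduced the Box–Cox density ratio model (BC-DRM)

$$dF_1(t)=\exp\{\alpha+\beta B(t;\kappa)\}\,dF_0(t),\qquad B(t;\kappa)=(t^\kappa-1)/\kappa, \tag{1}$$

where $B(t;0)=\log t$ and $F_0$ is unspecified. They proved asymptotic normality of ROC summaries based on the maximum empirical likelihood estimator (MELE) at a fixed $\beta\ne0$.

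Their simulations suggest that the search over $\kappa$ deserves study in its own right. Their Weibull and gamma scenarios are the same experiment up to a square root, a rescaling and rounding, and an exact maximizer over $\kappa\in\mathbb R$ is invariant to powers and rescalings. Yet with 100 observations per group and $J=0.3$, their Table 2 gives mean squared errors of $0.0117$ and $0.0087$ for the sensitivity at the optimal cutoff. The nonparametric method of Sun et al. (2024) gives $0.0185$ and $0.0184$. How far the numerical search extends therefore appears to matter.

The cost of searching over a *cutoff* is well understood. The maximally selected chi-square statistic is asymptotically a functional of an Ornstein–Uhlenbeck process, for every continuous biomarker distribution (Darling and Erdős, 1956; Miller and Siegmund, 1982; Csörgő and Horváth, 1997).

Corrections for a selected *power* depend on the design. Liquet and Commenges (2001) treated finite lists of cutoffs and powers. Baek, Cho and Phillips (2015) treated powers in a compact set. Upcrossing and tube methods use the geometry of the curve of standardized scores (Hotelling, 1939; Davies, 1977; Gutjahr and Bornkamp, 2017). The uncentred version of this curve can have length of order $\sqrt n$ (Jindal et al., 2020), which in a length-based bound gives a critical value of order $\log n$. For normal mixtures, whose scores are the powers of a lognormal variable, an unrestricted search is known to cause divergence at rate $\log\log n$ and a loss of local power (Hartigan, 1985; Liu and Shao, 2004; Hall and Stewart, 2005). We know of no result covering all powers and all baselines.

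We compare the two searches directly and make four contributions.

(i) We sharpen van Zwet's (1964) theorem that increasing convex transformations increase skewness to an optimal correlation inequality.

(ii) We find the exact worst-case null limit of the empirical likelihood ratio in (1), with no restriction on $\kappa$ and no tail condition on $F_0$.

(iii) We show that the unrestricted MELE behaves like Hodges' superefficient estimator near $\beta=0$.

(iv) We give a skewness penalty that restores sensitivity to effects of order $n^{-1/2}$ and has sharp critical values not depending on $F_0$.

Section 2 gives the setup and the inequality. Section 3 treats the unrestricted fit, Section 4 the penalized fit, and Section 5 the limitations. All proofs are in the Supplementary Material that follows.

## 2 Problem setup and a correlation inequality

### 2.1 Problem setup

We observe independent samples of sizes $n_0$ and $n_1$ from $F_0^*$ and $F_1^*$, and put $n=n_0+n_1$. We assume throughout:

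**A1.** $F_0$ is continuous, and $r=n_1/n\in(0,1)$ is fixed.

**A2.** $\pi_0,\pi_1\in(0,1]$ are known, and $\Delta=\pi_0+\pi_1-1>0$.

Let $T_1<\dots<T_n$ be the pooled values and $R_1,\dots,R_n$ their nominal statuses. With $\boldsymbol\theta=(\alpha,\beta,\kappa)$ and $u_i=\exp\{\alpha+\beta B(T_i;\kappa)\}$, the log empirical likelihood is

$$\ell(\boldsymbol\theta,\boldsymbol p)=\sum_i\log p_i+\sum_{R_i=0}\log\{\pi_0+(1-\pi_0)u_i\}+\sum_{R_i=1}\log(1-\pi_1+\pi_1u_i).$$

As usual, large values indicate disease, so we take $\beta\ge0$. A *fit* is a pair $(\boldsymbol\theta,\boldsymbol p)$ with $p_i>0$ and $\sum p_i=\sum p_iu_i=1$. It estimates $F_0$ and $F_1$ by the masses $p_i$ and $p_iu_i$, and its Youden index is $J(\boldsymbol\theta,\boldsymbol p)=\frac12\sum p_i|u_i-1|$.

Under $H_0:F_0=F_1$, the maximum of $\ell$ is $\ell_0=-n\log n$. Define

$$Q_n(\kappa)=2\sup_{\alpha,\,\beta\ge0,\,\boldsymbol p}(\ell-\ell_0),\qquad Q_n=\sup_{\kappa\in\mathbb R}Q_n(\kappa).$$

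We write $P_F$ for the null law with $F_0=F_1=F$. To avoid questions of existence, a "maximizer" may be any fit whose criterion is within 1 of the supremum.

### 2.2 Skewness and correlation

For a random variable $Z$ with standardized third moment $\gamma(Z)$, define the *skewness index*

$$\zeta(Z)=2\operatorname{arsinh}\{\gamma(Z)/2\}.$$

If $V$ is uniform on $(0,1)$, the cutoff variable $I(V>s)$ has index $\operatorname{logit}s$. Two cutoff variables with indices $t$ and $t'$ have correlation $\exp(-|t-t'|/2)$. Our first result says that cutoffs are extremal.

**Theorem 1.** *Let $Z$ be nondegenerate and $W=\phi(Z)$, where $\phi$ is continuous, strictly increasing and convex on an interval containing the values of $Z$. If $E|Z|^3$ and $E|W|^3$ are finite, then*

$$\operatorname{corr}(Z,W)\ \ge\ \exp\left[-\tfrac12\{\zeta(W)-\zeta(Z)\}\right]. \tag{2}$$

*For any $t<t'$, there is a sequence of three-point examples with $\zeta(Z)\to t$, $\zeta(W)\to t'$ and equality in the limit.*

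Since correlations are at most one, (2) contains van Zwet's inequality $\gamma(Z)\le\gamma(W)$.

For $\kappa<\kappa'$, the function $B(\cdot;\kappa')$ is increasing and convex in $B(\cdot;\kappa)$. Let $z_\kappa$ be the vector with entries $B(T_i;\kappa)$, centred and scaled to unit length, and let $\zeta_n(\kappa)$ be its sample skewness index. Let $U$ be the centred stationary Gaussian process with covariance $\exp(-|t-t'|/2)$.

**Corollary 1.** *Fix any pooled sample, and let $G(\kappa)=\langle\xi,z_\kappa\rangle$ with $\xi$ standard normal in $\mathbb R^n$. For every $w:\mathbb R\to[0,\infty]$ and $q>0$,*

$$P\Big[\sup_{\kappa\in\mathbb R}\{G(\kappa)_+^2-w(\zeta_n(\kappa))\}>q\Big]\le P\Big[\sup_{|t|\le\log n}\{U(t)_+^2-w(t)\}>q\Big].$$

Thus a power whose transformed data have index $t$ can be charged as a cutoff at the quantile $\operatorname{logit}^{-1}t$.

## 3 Statistical inference with an unrestricted transformation

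### 3.1 Null distribution of the likelihood ratio

Let $\nu_n=2\log\log n+\log\log\log n-\log\pi$, where $\pi=3.14\ldots$.

**Theorem 2.** *Suppose that A1 and A2 hold.*

*(i) For every $y\in\mathbb R$, with the supremum over all continuous $F$ on $(0,\infty)$,*

$$\lim_{n\to\infty}\ \sup_F\ P_F(Q_n>\nu_n+y)=1-\exp\{-\exp(-y/2)\}.$$

*(ii) A single distribution $F^\dagger$ attains this limit for all $y$.*

*(iii) If $F$ is uniform on $(0,1)$, then $Q_n/\nu_n\to1$ in probability.*

The limit in (i) is the Darling–Erdős law of the one-sided chi-square statistic maximized over all cutoffs. Searching over all powers therefore costs asymptotically no more than searching over all cutoffs, and it can cost exactly as much. Part (iii) shows that the leading term is reached by an ordinary distribution.

Theorem 2 requires more than Corollary 1. With arbitrary tails, a fit can classify a few extreme observations with near certainty while fitting the others smoothly, so the likelihood is not approximately quadratic. We show that these observations multiply the rate of Gaussian exceedances by a random factor of mean one. By Jensen's inequality, such a factor cannot increase the limiting tail probability.

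### 3.2 The estimated ROC curve near the null

Fix $F$ and $\kappa_0$ such that $B_0=B(T;\kappa_0)$ has a finite moment generating function near zero under $F$. Let $P_{n,h}$ be the law with $F_0=F$, $\kappa=\kappa_0$ and $\beta=h/\sqrt n$. Its true Youden index $J_{n,h}$ satisfies

$$\sqrt n\,J_{n,h}\to\tfrac h2E_F|B_0-E_FB_0|. \tag{3}$$

**Theorem 3.** *Suppose that A1 and A2 hold.*

*(i) There is a constant $C=C(r,\pi_0,\pi_1)$ such that, for all $q\ge2$ and $0<\epsilon<1$,*

$$\limsup_n\ \sup_FP_F\{\text{some fit has }2(\ell-\ell_0)\ge q\text{ and }\sqrt nJ(\boldsymbol\theta,\boldsymbol p)\ge\epsilon\}\le C\sqrt{\frac{\log(q/\epsilon)}q}.$$

*(ii) Suppose that $E_FT^k<\infty$ for all $k>0$. Under $P_F$, and under $P_{n,h}$ for every fixed $h>0$, we have $Q_n\to\infty$ in probability, and the MELE satisfies*

$$\widehat J=o_p(n^{-1/2}),\qquad \widehat{\mathrm{AUC}}=\tfrac12+o_p(n^{-1/2}),\qquad \sup_{0<s<1}|\widehat{\mathrm{ROC}}(s)-s|=o_p(n^{-1/2}).$$

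*Both parts also hold when $\beta$ ranges over $\mathbb R$.*

Part (ii) covers the lognormal, Weibull and gamma baselines of Chang et al. (2026). By (3), $\widehat J/J_{n,h}\to0$ however large $h$ is. The MELE spends its transformation on noise in the tails and reports a curve close to the diagonal. Its error is therefore not uniformly of order $n^{-1/2}$ over the model. In contrast, the nonparametric estimator of $J$ has that order uniformly, by the Dvoretzky–Kiefer–Wolfowitz inequality. These conclusions are compatible with asymptotic normality at each fixed $\beta\neq0$.

## 4 Skewness-penalized empirical likelihood

Call $w$ *admissible* if it is of one of the following two kinds:

- a continuous function $w\ge0$ with $\liminf_{|t|\to\infty}w(t)/\log|t|>2$, such as $3\log(1+|t|)$;
- a window, equal to $0$ on $[-t_0,t_0]$ for some $t_0>0$ and to $\infty$ elsewhere.

Define

$$Q_n^w=\sup_\kappa\{Q_n(\kappa)-w(\zeta_n(\kappa))\},\qquad Q^w=\sup_{t\in\mathbb R}\{U(t)_+^2-w(t)\},$$

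and let $\widehat J^w$ be the Youden index of a maximizer of the penalized criterion. We use one further assumption, in which $\kappa_0$ need not be known.

**A3.** $E_F|B(T;\kappa_0)|^3<\infty$ for some $\kappa_0$.

**Theorem 4.** *Suppose that A1 and A2 hold, $w$ is admissible, and $q>0$.*

*(i) $Q^w$ is finite almost surely. For every $F$ satisfying A3,*

$$\limsup_nP_F(Q_n^w\ge q)\le P(Q^w\ge q).$$

*(ii) The bound is sharp: over the same class, $\sup_F\liminf_nP_F(Q^w_n>q)\ge P(Q^w>q)$.*

*(iii) In the setting of (3), suppose that $w$ is finite near $\zeta(B_0)$, and put $\mu=h\Delta\{r(1-r)\operatorname{var}_FB_0\}^{1/2}$. Then*

$$\liminf_nP_{n,h}(Q_n^w>q)\ge\Phi\big[\mu-\{q+w(\zeta(B_0))\}^{1/2}\big],$$

*and, for every $\epsilon>0$,*

$$\lim_{h\to\infty}\limsup_nP_{n,h}\big(|\widehat J^w/J_{n,h}-1|>\epsilon\big)=0.$$

For the window with $t_0=\operatorname{logit}(1-s)$, the variable $Q^w$ is the one-sided Miller–Siegmund limit for cutoffs between the $s$ and $1-s$ quantiles. This window admits the powers whose transformed data have absolute skewness at most $(1-2s)/\sqrt{s(1-s)}$. The searches in each column below therefore have the same worst-case critical values.

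| Cutoffs, by quantile | 25–75% | 10–90% | 5–95% | 1–99% |
|---|---|---|---|---|
| Powers, by largest absolute skewness | 1.15 | 2.67 | 4.13 | 9.85 |

Unlike a fixed interval for $\kappa$, the penalty preserves invariance under $T\mapsto cT^d$ for $c,d>0$. It does not involve the latent disease statuses. In the EM algorithm of Chang et al. (2026), one only subtracts $w(\zeta_n(\kappa))/2$ from the profile objective of the M-step.

## 5 Discussion

A power is a smooth parameter and a cutoff is not, yet selecting them has the same worst-case cost, and sample skewness converts one search into the other. Corollary 1 uses only convex ordering, so it also applies to other families ordered in this way, such as shifted logarithms.

Theorems 2–4 are asymptotic, and iterated-logarithm effects emerge slowly. We have not measured their size in finite samples, where permutation gives an exact calibration of either test. Theorem 2 is one-sided. Applying it to both $T$ and $1/T$ gives a Bonferroni bound for unrestricted $\beta$, but we have not derived the exact two-sided limit. We have also not determined the growth of $Q_n$ for each individual baseline.

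## Supplementary Material

### S1 Correlation inequalities

**Proof of Theorem 1.** Standardize $Z$ and $W$, and put $\rho=E(ZW)>0$, $a=\exp\{\zeta(Z)/2\}$ and $b=\exp\{\zeta(W)/2\}$. Then $\gamma(Z)=a-1/a$, and

$$(Z-a)(Z+1/a)=Z^2-\gamma(Z)Z-1$$

is orthogonal to $1$ and $Z$. Hence $a$ and $-1/a$ are weighted means of $Z$, with weights $(Z+1/a)^2$ and $(Z-a)^2$ respectively. In particular, they lie in the domain of $\phi$. The same statements hold for $W$ and $b$.

Let $l$ be the affine function agreeing with the concave function $\phi^{-1}$ at $-1/b$ and $b$. Then $\{Z-l(W)\}(W-b)(W+1/b)\le0$. Taking expectations gives $E(ZW^2)\le\rho(b-1/b)$. This step is a known covariance inequality; see Balázs and Seppäläinen (2007). For any real $c$, it follows that

$$E\{Z(W-c)^2\}\le\rho(b-1/b-2c)=\rho b\{1+c^2-(c+1/b)^2\}\le\rho b(1+c^2).$$

Now choose $c=\phi(-1/a)$. By convexity, $W-c=g(Z)(Z+1/a)$ with $g$ nonnegative and nondecreasing. Orthogonality gives

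$$E\{(Z-a)(W-c)^2\}=E\big[(Z-a)(Z+1/a)^2\{g(Z)^2-g(a)^2\}\big]\ge0.$$

Thus $a(1+c^2)\le E\{Z(W-c)^2\}\le\rho b(1+c^2)$, which is (2).

For sharpness, let $s=\operatorname{logit}^{-1}t$ and $s'=\operatorname{logit}^{-1}t'$. On three atoms of masses $s,\ s'-s,\ 1-s'$, take $Z=(0,1,1+\epsilon)$ and $W=(0,\epsilon,1)$, and let $\epsilon\downarrow0$. ∎

**Proof of Corollary 1.** Apply (2) to the empirical distribution. Standardized observations are at most $\sqrt n$ in absolute value, so $a,1/a\le\sqrt n$ and $|\zeta_n|\le\log n$. The covariances of $G(\kappa)$ are at least those of $U(\zeta_n(\kappa))$. Slepian's (1962) inequality states that, for centred Gaussian variables with unit variances, increasing the covariances increases the probability that all of them stay below given thresholds. This proves the claim. ∎

We also need subsamples. For an index set $I$ of size $N\ge2$, let $z_\kappa(t)$ be the increasing affine function of $B(t;\kappa)$ whose values on $\{T_i:i\in I\}$ form a centred unit vector $z_\kappa$. Say that a set of powers has *span* $H$ if, for each $0<\epsilon\le1$, its vectors $z_\kappa$ can be covered by $H/\epsilon^2$ balls of radius $\epsilon$.

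**Lemma 1.**

*(a) The set $\mathbb R$ has span $1+2\log N$.*

*(b) The function $\kappa\mapsto|z_\kappa(t_0)|$ is nondecreasing if $t_0\ge\max_IT_i$, and nonincreasing if $0<t_0\le\min_IT_i$. In either case, $\{\kappa:d_1\le|z_\kappa(t_0)|\le d_2\}$ has span $1+2\log(d_2/d_1)$.*

*(c) If $t_0$ is a median observation in $I$, then $\{\kappa:\sum_I|z_\kappa(T_i)-z_\kappa(t_0)|\ge d\sqrt N\}$ has span $1+4/d^2$.*

**Proof.** Let $\kappa<\kappa'$ and $\rho=\langle z_\kappa,z_{\kappa'}\rangle$. In each case we bound $\|z_\kappa-z_{\kappa'}\|^2=2(1-\rho)$ by the increment of a real function of $\kappa$. Cutting the range of that function into pieces of length $\epsilon^2$ gives the cover. For (a), Theorem 1 shows that the skewness index is such a function.

Let $\mathbb E$ denote averaging over $I$, and put

$$D(t)=\frac{z_\kappa(t)-z_\kappa(t_0)}{\mathbb E|z_\kappa-z_\kappa(t_0)|}.$$

Define $D'$ likewise from $\kappa'$. By convexity, $D'=gD$ with $g$ positive, continuous and nondecreasing. Since $\mathbb E|D|=\mathbb E|D'|$, we have $g(t^*)=1$ for some $t^*$. Put $c=D(t^*)=D'(t^*)$. Checking the two sides of $t^*$ separately gives

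$$(|D'|-|D|)(D'+D-2c)\ge(D'-D)^2.$$

Averaging yields

$$\mathbb E(D'-D)^2\le\mathbb E(D'|D'|)-\mathbb E(D|D|). \tag{S1}$$

If $t_0\le\min_IT_i$, then $D$ and $D'$ are nonnegative with mean one, and (S1) reads $\operatorname{cov}(D,D')\ge\operatorname{var}D$. Hence

$$1\ge\rho\ge\operatorname{sd}(D)/\operatorname{sd}(D')=|z_{\kappa'}(t_0)|/|z_\kappa(t_0)|.$$

If $t_0\ge\max_IT_i$, the roles of $\kappa$ and $\kappa'$ are exchanged. This proves (b), with the function $2\log|z_\kappa(t_0)|$.

If $t_0$ is a median, then $D$ and $D'$ have standard deviation at least one, so $2(1-\rho)\le\mathbb E(D'-D)^2$. A median is within one standard deviation of the mean, so $\mathbb ED^2\le2/d^2$ on the set in (c). The function $\mathbb E(D|D|)$ and (S1) now give (c). ∎

### S2 Uniform analysis of the likelihood

We work under $H_0$, conditionally on the pooled values, so that the labels are uniformly permuted. In this section, stochastic orders and statements holding with high probability (w.h.p.) are uniform over the pooled values. Constants $c,C>0$ depend only on $r,\pi_0,\pi_1$ and may change from line to line. Put

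$$L=\log\log n,\qquad K=\lceil L^8\rceil,\qquad \omega=(\log n)^{-3}.$$

Let $v=r(1-r)$ and $\lambda=(1-r)(1-\pi_0)+r\pi_1\in(0,1)$. Define

$$e_i=\frac{R_i-r}{\sqrt v},\qquad x_i=\sqrt v\Delta\log u_i,\qquad f_i=\psi(x_i)=\frac{\sqrt v\Delta(u_i-1)}{1-\lambda+\lambda u_i},\qquad m_i=p_i(1-\lambda+\lambda u_i).$$

The function $\psi$ is smooth, increasing, bounded and Lipschitz, and it approaches its limits exponentially fast. Moreover, $\psi(0)=0$, $\psi'(0)=1$ and $|\psi(x)|\ge c\min(|x|,1)$. The constraints on a fit become $\sum m_i=1$ and $\sum m_if_i=0$. Direct substitution gives

$$\ell-\ell_0=\sum_i\log(nm_i)+\Lambda\le\Lambda,\qquad \Lambda=\sum_i\log(1+e_if_i). \tag{S2}$$

A subscript $A$ will restrict a sum or norm to the index set $A$. Since $e_if_i$ is bounded above,

$$\Lambda_A\le\langle e,f\rangle_A-c\|f\|_A^2. \tag{S3}$$

The labels are negatively associated (Joag-Dev and Proschan, 1983). Apply Hoeffding's lemma to the positive and negative parts of a vector $y$, and combine the two bounds by Cauchy–Schwarz. This gives $E\exp\langle e,y\rangle\le\exp(C\|y\|^2)$, so Dudley's entropy bound applies (van der Vaart and Wellner, 1996, Corollary 2.2.8).

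Relative to an index set $I$ of size $N$, write

$$x_i=aN^{-1/2}+bz_\kappa(T_i),\qquad b\ge0,\qquad \|x\|_I^2=a^2+b^2.$$

If $\mathcal K$ has span $H$, the vectors $(x_i)_{i\in I}$ with $\kappa\in\mathcal K$ and $\|x\|_I\le\delta$ are covered by $CH/\epsilon^4$ balls of radius $\epsilon\delta$. Thus, for any 1-Lipschitz $g$ with $g(0)=0$,

$$E\sup_{\kappa\in\mathcal K,\ \|x\|_I\le\delta}\Big|\sum_Ie_ig(x_i)\Big|\le C\delta\sqrt{\log(2H)}. \tag{S4}$$

**Lemma 2.** *For any index set $A$, put $L_A=\log\log(|A|+16)$. For $\delta\ge1$,*

$$E\sup_{\|f\|_A\le\delta}|\langle e,f\rangle_A|\le C\delta\sqrt{L_A}.$$

*Consequently, $\sup_{\boldsymbol\theta}\Lambda_A=O_p(L_A)$. Also, w.h.p., every $\boldsymbol\theta$ with $\Lambda\ge0$ has $\|f\|\le L$.*

**Proof.** Remove the $k=\lceil C\delta^2\rceil$ smallest and the $k$ largest indices from $A$, leaving $I$. Since $f$ is monotone, $|f_i|\le\delta/\sqrt k$ on $I$. For large $C$, this implies $|x_i|\le1$ on $I$, and so $\|x\|_I\le C\delta$. The contribution of $I$ is bounded by (S4) and Lemma 1(a).

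On each removed block, summation by parts bounds the contribution by a constant times the largest absolute partial sum of the $e_i$. Its expectation is $O(\sqrt k)$, again by Dudley's bound. If fewer than two indices remain, treat all of $A$ as one such block. This proves the first claim.

By (S3), $\Lambda_A\ge0$ and $\delta/2<\|f\|_A\le\delta$ force $\langle e,f\rangle_A\ge c\delta^2$. Apply Markov's inequality and sum over dyadic $\delta$. For $\delta_0\ge1$, this gives

$$P(\exists\boldsymbol\theta:\Lambda_A\ge0,\ \|f\|_A>\delta_0)\le C\sqrt{L_A}/\delta_0.$$

Both consequences follow, using $\Lambda_A\le\langle e,f\rangle_A$ for the first. ∎

In the next two lemmas, $I$ is either $\{1,\dots,n\}$ or the trimmed set $\{K+1,\dots,n-K\}$. Put $S(\kappa)=\langle e,z_\kappa\rangle_I$. By (S4), $\sup_\kappa|S(\kappa)|=O_p(\sqrt L)$.

**Lemma 3.** *Uniformly over $\boldsymbol\theta$ with $\|x\|_I\le CL$ and $\max_I|x_i|\le CL^{-3}$,*

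$$2\Lambda_I=2bS(\kappa)-a^2-b^2+o_p(1).$$

**Proof.** Since $e_i^2=1+(1-2r)e_i/\sqrt v$, there is a constant $c_1$ such that

$$\log\{1+e_i\psi(x_i)\}=e_ix_i-x_i^2/2+c_1e_ix_i^2+O(|x_i|^3).$$

The remainders sum to $O(L^{-1})$. The square function is $O(L^{-3})$-Lipschitz on the relevant range, so (S4) gives $\sup|\sum_Ie_ix_i^2|=O_p(L^{-3/2})$. Finally, $aN^{-1/2}\sum_Ie_i=O(LK/\sqrt n)$. ∎

Call $\kappa$ *regular* if $\max_I|z_\kappa(T_i)|\le\omega$.

**Lemma 4.**

*(a) For $I=\{1,\dots,n\}$, we have $Q_n(\kappa)=S(\kappa)_+^2+o_p(1)$ uniformly over regular $\kappa$.*

*(b) For either choice of $I$, and given the labels outside $I$, the labels in $I$ can be coupled with a standard normal vector $\xi$ so that $G(\kappa)=\langle\xi,z_\kappa\rangle$ satisfies*

$$\sup_{\kappa\text{ regular}}|S(\kappa)-G(\kappa)|=O_p\{(\log n)^{-2}\}.$$

**Proof.** (a) By (S2) and Lemma 2, the upper bound need only be checked when $\|f\|\le L$. Every $y$ in the linear span of $\mathbf 1$ and $z_\kappa$ has $\|y\|_\infty\le2\omega\|y\|$. If $\|x\|_\infty>1$, then $y=x/\|x\|_\infty$ has $|y_i|\le C|f_i|$. This gives $1\le C\omega L$, which is false for large $n$. Hence $\|x\|\le CL$ and $\|x\|_\infty\le C\omega L$, and Lemma 3 yields $2\Lambda\le S(\kappa)_+^2+o_p(1)$.

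For the lower bound, take $m_i=1/n$ and $b=S(\kappa)_+$, which is at most $L$ w.h.p. For $|a|\le1$, we have $\sum f_i=a\sqrt n+O(L^2)$. Some $a=O(L^2/\sqrt n)$ therefore satisfies the constraint, and Lemma 3 applies.

(b) We use Theorem 1.2 of Dimitrov and Wu (2021) for Bernoulli steps. It implies that a uniform arrangement of $j$ ones in $N$ places, with $|j-rN|\le\sqrt N$, can be coupled with a standard Brownian bridge $\mathbb B$ so that, uniformly in $j$,

$$\max_{k\le N}\Big|\sum_{i\le k}(R_i-j/N)-\sqrt{vN}\,\mathbb B(k/N)\Big|=O_p(\log N).$$

Here $|j-rN|\le2K$. The increments of $\sqrt N\mathbb B(k/N)$ can be written as $\xi_i-\bar\xi$. A regular $z_\kappa$ is centred and has total variation at most $2\omega$, so summation by parts proves (b). ∎

### S3 Proof of Theorem 2

We use two classical facts (Leadbetter, Lindgren and Rootzén, 1983, Chapter 12). With $\varphi$ the standard normal density,

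$$P\Big(\sup_{[0,1]}U>u\Big)\sim\tfrac12u\varphi(u)\quad(u\to\infty), \tag{S5}$$

$$P\Big(\sup_{|t|\le\log n}U(t)_+^2\le\nu_n+y\Big)\to\exp\{-\exp(-y/2)\}. \tag{S6}$$

**Upper bound.** Take the trimmed $I$, with complement $A$. Call $\boldsymbol\theta$ *exceeding* if $2\Lambda>\nu_n+y$. By (S2), it suffices to bound the probability that an exceeding $\boldsymbol\theta$ exists.

*Step 1: localization.* W.h.p., every exceeding $\boldsymbol\theta$ has $\|f\|\le L$, and hence $\max_I|f_i|\le L/\sqrt K\le L^{-3}$. Thus $|a|,b\le CL$, and Lemma 3 gives

$$2\Lambda=2bS(\kappa)-a^2-b^2+2\Lambda_A+o_p(1). \tag{S7}$$

Lemma 2 gives $\sup\Lambda_A=o_p(L)$, so $2bS(\kappa)-b^2\ge L$ w.h.p. Since also $\sup|S|\le L$ w.h.p., we obtain $S(\kappa)\ge\sqrt L$ and $b\ge1/2$.

*Step 2: the extreme observations.* Let $\mathcal T$ be the set of $\kappa$ such that

$$\omega\le|z_\kappa(T_i)|\le\log n\quad\text{for some } i\le K+1\text{ or }i\ge n-K.$$

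By Lemma 1(b), $\mathcal T$ is a union of at most $2K+2$ intervals and has span $CKL$. Hence $\sup_{\mathcal T}|S|=O_p(\sqrt{\log L})$. By Step 1, w.h.p. no exceeding $\boldsymbol\theta$ has $\kappa\in\mathcal T$.

The complement of $\mathcal T$ consists of at most $2K+3$ intervals $\mathcal K_j$, determined by the pooled values. Their elements are regular, because $|z_\kappa|\le1$ at the two ends of $I$. By continuity, there is a set $A_j\subset A$ such that, throughout $\mathcal K_j$, we have $|z_\kappa(T_i)|>\log n$ on $A_j$ and $|z_\kappa(T_i)|<\omega$ on $A\setminus A_j$.

For an exceeding $\boldsymbol\theta$ with $\kappa\in\mathcal K_j$, it follows that $|x_i|\ge(\log n)/3$ on $A_j$ and $|x_i|\le CL\omega$ on $A\setminus A_j$. Therefore

$$\exp(\Lambda_A)\le\{1+o(1)\}W_j,\qquad W_j=\prod_{i\in A_j}\{1+e_i\psi(\pm\infty)+n^{-c}\},$$

where the sign is positive for upper indices and negative for lower ones. Each factor is positive and has mean $1+n^{-c}$. The law of the $2K$ labels in $A$ has density $1+O(K^2/n)$ with respect to independent Bernoulli$(r)$ labels. Hence $EW_j\le1+o(1)$ uniformly in $j$, and $\max_jW_j\le K^2$ w.h.p.

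*Step 3: Gaussian comparison.* Fix $\epsilon>0$. On the event $\max_jW_j\le K^2$, define $g_j>0$ by

$$g_j^2=\nu_n+y-\epsilon-2\log(W_j+\epsilon).$$

Then $g_j^2\sim2L$ uniformly. By (S7) and Lemma 4(b), w.h.p. an exceeding $\boldsymbol\theta$ can exist only if $G(\kappa)>g_j$ for some $j$ and some $\kappa\in\mathcal K_j$.

Cut $\mathcal K_j$ into $d_j$ intervals on each of which the skewness index of the trimmed sample varies by at most one. This can be done with $\sum d_j\le2\log n+2K+3$. Condition on the labels in $A$. Compare $G$ with the process that uses an independent copy of $U$ on each interval, evaluated at the skewness index. By Theorem 1, $G$ has the larger covariances. Slepian's inequality bounds the conditional probability of no crossing from below by

$$\prod_jP\Big(\sup_{[0,1]}U\le g_j\Big)^{d_j}=\exp\Big[-\{1+o(1)\}\exp\Big(\frac{\epsilon-y}2\Big)\sum_j\frac{d_j(W_j+\epsilon)}{2\log n}\Big].$$

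The equality uses (S5), and the $o(1)$ is uniform on $\{\max_jW_j\le K^2\}$. The last sum has expectation at most $1+\epsilon+o(1)$. Jensen's inequality, followed by $\epsilon\downarrow0$, gives

$$\liminf_n\inf_FP_F(Q_n\le\nu_n+y)\ge\exp\{-\exp(-y/2)\}.$$

**Attainment.** From now on, $I=\{1,\dots,n\}$ unless stated otherwise. Let $d(s)=\exp\{-\exp(1/s)\}$. Define $F^\dagger$ by $\log T=\pm\{1-d(V)\}$, with $V$ uniform on $(0,1)$ and an independent fair sign.

Let $V_1<V_2<\cdots$ be the values attached to positive signs. W.h.p., their gaps exceed $n^{-3}$, and $V_{k+1}\le3/\log^2n$ for all $k\le n/\log^2n$. For such $k$,

$$\log\{d(V_{k+1})/d(V_k)\}\ge n^{-3}\exp\{(\log^2n)/3\}\ge n.$$

Take $\kappa=\{d(V_k)d(V_{k+1})\}^{-1/2}$. Then $\exp(-\kappa)T_i^\kappa$ is within $\exp(-n/2)$ of $I(i>n-k)$ for every $i$. So $z_\kappa$ is exponentially close to the standardized indicator, and $\kappa$ is regular if $k\ge\log^7n$. Negative powers give the corresponding cutoffs at the lower end.

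The Gaussian score of the cutoff at $s=j/n$ is $-\mathbb B(s)/\sqrt{s(1-s)}$. As a process in $s$, this is a copy of $U(\operatorname{logit}s)$. By the Brownian modulus of continuity, filling in the grid over the two ranges of cutoffs changes its supremum by $O_p\{(\log n)^{-3}\}$. Lemma 4 now gives

$$Q_n\ge\sup_{t\in E_n}U(t)_+^2-o_p(1),$$

where $E_n$ is $[-\log n,\log n]$ with three intervals of length $O(L)$ removed. By (S5), w.h.p. $U\le\sqrt L$ on the removed intervals. Thus (S6) gives the matching bound, proving (i) and (ii).

**The uniform baseline.** Let $\kappa_j=(\log n)^j$ for $1\le j\le m=\lfloor(\log n)/(4L)\rfloor$. Chebyshev's inequality and a union bound give

$$n^{-1}\sum_iT_i^k=\{1+o_p(1)\}/(k+1)$$

uniformly over $k\in\{\kappa_j,\ \kappa_j+\kappa_l:\ j,l\le m\}$. Hence, w.h.p., these powers are regular and their pairwise sample correlations are at most $3/\sqrt{\log n}$. Comparison with equicorrelated normal variables gives $\max_jG(\kappa_j)\ge\{1-o_p(1)\}\sqrt{2\log m}$. Since $\log m\sim L$, Lemma 4 and part (i) prove (iii). ∎

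### S4 Proof of Theorem 3

(i) By Lemma 2, w.h.p. every fit with $\ell\ge\ell_0$ has $\|f\|\le L$ and $\Lambda\le L^2$. By (S2),

$$\sum_i\{nm_i-1-\log(nm_i)\}\le L^2.$$

The summand is at least $c(nm_i-1)^2$ when $nm_i\le2$, and at least $cnm_i$ otherwise. Thus $\max_i m_i\le CL^2/n$. By Cauchy–Schwarz and the boundedness of $f$, also $\sum|nm_i-1||f_i|\le CL^2$. Since $m_if_i=\sqrt v\Delta p_i(u_i-1)$, we obtain

$$2\sqrt v\Delta\,nJ(\boldsymbol\theta,\boldsymbol p)=\sum_i|f_i|+O(L^2),\qquad\sum_if_i=O(L^2). \tag{S8}$$

The second relation implies $\sum_i|f_i|\le2\sum_i|f_i-f_j|+O(L^2)$ for every $j$. For large $n$, the condition $\sqrt nJ\ge\epsilon$ therefore places $f$ in the class

$$\mathcal F=\Big\{f:\min_j\sum_i|f_i-f_j|\ge c\epsilon\sqrt n\Big\}.$$

Let $1\le\delta\le2L$, and consider $f\in\mathcal F$ with $\|f\|\le\delta$. Trim as in the proof of Lemma 2, and let $j$ be a median index of the remaining set $I$. Only $O(L^2)$ bounded terms are removed, so

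$$c\epsilon\sqrt n\le\sum_I|x_i-x_j|=b\sum_I|z_\kappa(T_i)-z_\kappa(T_j)|,\qquad b\le C\delta.$$

By Lemma 1(c), $\kappa$ lies in a set of span $C\delta^2/\epsilon^2$. The proof of Lemma 2, with this span, gives

$$E\sup_{f\in\mathcal F,\ \|f\|\le\delta}|\langle e,f\rangle|\le C\delta\sqrt{\log(2\delta/\epsilon)}.$$

If $\|f\|\le\sqrt q$, then $2\Lambda\ge q$ requires $\langle e,f\rangle\ge q/2$. On each dyadic shell $\delta/2<\|f\|\le\delta$ above $\sqrt q$, it requires $\langle e,f\rangle\ge c\delta^2$. Summing the Markov bounds proves (i).

(ii) For any $t$ below the upper endpoint of $F$, we have $E\{T^{2\kappa}I(T\le t)\}/ET^{2\kappa}\to0$ as $\kappa\to\infty$. Since $F$ has no atom at that endpoint, $T^\kappa/(ET^{2\kappa})^{1/2}$ tends weakly to zero in $L^2(F)$. For every $m$, we can therefore choose $m$ fixed powers with pairwise correlations below $1/2$. They are regular w.h.p., because their third moments are finite. Lemma 4 and comparison with equicorrelated normal variables, followed by $m\to\infty$, show that $Q_n\to\infty$ under $P_F$.

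Part (i) now gives $\sqrt n\widehat J\to0$. All fitted masses are at most $C\max_i m_i=O_p(L^2/n)$. Hence $\sup_s|\widehat{\mathrm{ROC}}(s)-s|$ and $|\widehat{\mathrm{AUC}}-1/2|$ are both at most $\widehat J+O_p(L^2/n)$.

The alternatives $P_{n,h}$ form a smooth one-parameter submodel. With $\sigma^2=\operatorname{var}_FB_0$, the usual local expansion is

$$\log\frac{dP_{n,h}}{dP_F}=\frac h{\sqrt n}\sum_i(\lambda+\sqrt v\Delta e_i)\{B(T_i;\kappa_0)-E_FB_0\}-\frac{h^2\sigma^2}2(\lambda^2+v\Delta^2)+o_p(1). \tag{S9}$$

Thus $P_{n,h}$ is contiguous to $P_F$, and the conclusions carry over.

Finally, $B(1/t;-\kappa)=-B(t;\kappa)$, so fits with $\beta<0$ are fits with $\beta>0$ for the biomarker $1/T$. Part (i) therefore holds for unrestricted $\beta$ with $C$ doubled, and (ii) follows as before. ∎

### S5 Proof of Theorem 4

(i) Finiteness of $Q^w$ follows from (S5) and the Borel–Cantelli lemma.

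By A3, w.h.p. $\|z_{\kappa_0}\|_\infty\le n^{-1/6}$. For $\kappa\ge\kappa_0$, Lemma 1(b) gives $z_\kappa(T_1)\ge-n^{-1/6}$. Writing $\gamma_n(\kappa)$ for the sample skewness, we get

$$z_\kappa(T_n)^3\le\sum_iz_\kappa(T_i)^3+n^{-1/6}=\gamma_n(\kappa)/\sqrt n+n^{-1/6}.$$

The case $\kappa\le\kappa_0$ is symmetric. If $|\zeta_n(\kappa)|\le\frac12\log n$, then $|\gamma_n(\kappa)|\le n^{1/4}$, and so $\kappa$ is regular.

Every other power has penalty at least $(2+c')L$ for some $c'>0$, whereas $Q_n\le\{2+o_p(1)\}L$ by Theorem 2. The penalized criterion therefore tends to $-\infty$ uniformly over irregular powers. Lemma 4 and Corollary 1 give $\limsup_nP_F(Q_n^w\ge q)\le P(Q^w>q-\epsilon)$ for $0<\epsilon<q$. Let $\epsilon\downarrow0$.

(ii) Let $\log T=-\exp(-MV)$ with $V$ uniform, which satisfies A3. For $\kappa=\exp(Ms)$, we have $T^\kappa\to I(V>s)$ boundedly as $M\to\infty$. Choose finitely many $s_j$ such that $w$ is finite near each $t_j=\operatorname{logit}s_j$. The skewness indices of the corresponding powers converge to $t_j$, and their correlations converge to those of the $U(t_j)$. Apply Lemma 4, letting first $n\to\infty$ and then $M\to\infty$. This gives

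$$\sup_F\liminf_nP_F(Q_n^w>q)\ge P\Big[\max_j\{U(t_j)_+^2-w(t_j)\}>q\Big].$$

Let the $t_j$ exhaust a dense subset of the interior of $\{w<\infty\}$.

(iii) Generate the vector $\xi$ of Lemma 4(b) from the data using the same conditional law under $P_{n,h}$ as under $P_F$. The right side of (S9) equals

$$\Gamma_n+\mu G(\kappa_0)-\mu^2/2+o_p(1),$$

where $\Gamma_n$ is the exact log-likelihood ratio for tilting all $n$ observations by $\lambda hB_0/\sqrt n$. The exponential of $\Gamma_n+\mu G(\kappa_0)-\mu^2/2$ is a probability density with respect to the null law. By contiguity, the law it defines is within $o(1)$ of $P_{n,h}$ in total variation. Under that law, $\xi$ is conditionally normal with mean $\mu z_{\kappa_0}$ and identity covariance, given the pooled values. We may thus write

$$G(\kappa)=\mu\rho_\kappa+G^0(\kappa),\qquad\rho_\kappa=\langle z_\kappa,z_{\kappa_0}\rangle,$$

with $G^0$ distributed as in Corollary 1. Evaluating the criterion at $\kappa_0$ proves the power bound.

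In the remainder, $n\to\infty$ first, and the $O_p$ bounds are uniform in large $h$. The maximizer $\widehat\kappa$ is regular w.h.p., by the proof of (i) and contiguity. Comparison with $\kappa_0$ shows that its criterion is at least $\mu^2-O_p(\mu)$.

Choose $c_0\in(0,1)$ such that $(1-c_0)w$ is admissible, and abbreviate $w_\kappa=w(\zeta_n(\kappa))$. Corollary 1 gives $G^0(\kappa)\le\sqrt{(1-c_0)w_\kappa}+O_p(1)$ uniformly in $\kappa$. By Cauchy–Schwarz,

$$G(\kappa)_+^2-w_\kappa\le\{\mu\rho_\kappa+O_p(1)\}^2/c_0.$$

Hence $\rho_{\widehat\kappa}\ge\sqrt{c_0}/2$ with probability tending to one as $h\to\infty$.

Let $Y_\kappa$ be $\sqrt nz_\kappa$ minus its value at a median observation. Hölder's inequality gives

$$\rho_\kappa\le\big(\mathbb E|\sqrt nz_{\kappa_0}|^3\cdot\mathbb E|Y_\kappa|\cdot\mathbb EY_\kappa^2\big)^{1/3}.$$

The first factor converges to a finite constant, and the last is at most 2. By Lemma 1(c), the set $\{\kappa:\rho_\kappa\ge\sqrt{c_0}/2\}$ has bounded span. On it, $\sup|G^0|=O_p(1)$ by Dudley's bound. Applying Lemma 3 to the maximizer, as in the proof of Lemma 4(a), yields

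$$\mu^2-O_p(\mu)\le2\Lambda=2b\{\mu\rho_{\widehat\kappa}+O_p(1)\}-a^2-b^2+o_p(1).$$

This rearranges to $\|x-\mu z_{\kappa_0}\|^2\le O_p(\mu+b)$. Since $b\le\mu+\|x-\mu z_{\kappa_0}\|$, we get $\|x-\mu z_{\kappa_0}\|=O_p(\sqrt\mu)$. Finally, $\sum|f_i-x_i|=O(L^2)$, so (S8) gives

$$\sqrt n\,\widehat J^w=\tfrac h2E_F|B_0-E_FB_0|+O_p(\sqrt h).$$

Together with (3), this completes the proof. ∎
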